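# What Exact Consensus Reveals About the Topology: Limits and Optimal Design of Distributed Feedback under Full Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the topology matrix of a strongly connected consensus network can stay secret when the nodes compute their own feedback and must reach the nominal consensus value exactly. The rows of the matrix and the initial states are independent, the initial states have densities, and the nodes share no secret key. A computationally unbounded observer knows the protocol and records every state and message without error. For every such protocol, even a nonlinear, randomized or infinitely long one, we prove that the observer almost surely recovers what Gaussian elimination would disclose in some order of the nodes. For a public graph and weights with densities, this characterizes the achievable privacy levels through vertex-disjoint paths, and elimination attains them all. On a two-dimensional torus with $n$ nodes, at most 6 of the $4n$ weight parameters stay secret, whereas a central designer can hide $3n+1$. Under a connectivity condition that sparse random ring networks satisfy with high probability, secret links are recovered as well.

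## I. Introduction

In a directed consensus network, each node chooses the weights that it gives to its neighbors. These weights are sensitive, and they also determine the value on which the network agrees. A privacy mechanism therefore has to compute a function of the very data that it protects.

### A. Motivations

Li, He, Hendrickx and Dimarogonas [1], extending [2], protect the topology matrix by adding feedback to the dynamics. Their centrally designed feedback keeps the consensus value exactly. Of their two distributed designs, one is exact but conceals only a common scale factor of the off-diagonal weights. The other hides edges but moves the consensus value. Adaptive distributed schemes, and observers who know the design, are left for future work.

This contrast raises a question: *if the feedback is designed by the nodes themselves and the consensus value must be exact, how much of the topology can any design hide?*

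### B. Related Works

Noise that cancels over time can give exact consensus while masking the states [3] or impeding topology estimation [4]. The closest negative result is due to Liu, Wu, Manchester and Shi [5], who show that two particular distributed solvers of linear equations disclose every agent's equation to a global eavesdropper. General obstructions are known for the privacy of *initial states* in averaging [6], [7] and in nonlinear aggregation [8].

For finite alphabets, Kushilevitz [9] and Tyagi, Narayan and Gupta [10] study which functions can be computed privately. Abelson [11] and Luo and Tsitsiklis [12] bound the number of smooth real messages needed to compute a function, including entries of a matrix inverse. These results do not identify what an arbitrary convergent protocol discloses.

We use several known ideas. Our design is a form of state reduction for Markov chains [13]. The use of invariant measures on projective space goes back to Furstenberg [14]. Generic ranks are related to disjoint paths in [15], [16], and our greedy ordering is the one used for graph admissibility [17].

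### C. Contributions

All results assume independent private data, exact consensus and full observation, as specified in Section II.

- Every protocol discloses the transcript of Gaussian elimination in some order (Theorem 1). The rows may have arbitrary laws, and the protocol need only be measurable.
- For a public graph and weights with densities, we find exactly how many dimensions of their rows the nodes can simultaneously keep secret. A finite-time distributed design meets every feasible demand (Theorem 2 and Corollary 1).
- For secret neighbor sets of bounded size and weights with densities, a connectivity condition forces the disclosure of the links themselves (Theorem 3).

Section II formulates the problem, Section III proves the disclosure theorem, and Section IV derives the privacy levels and the design. Section V gives examples and Section VI concludes.

## II. Preliminaries and Problem Formulation

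Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$, and let $W$ be row-stochastic with rows $w_1,\dots,w_n$. Its graph $\mathcal G=(\mathcal V,\mathcal E)$ has an arc $i\to j$ when $i\ne j$ and $W_{ij}>0$, that is, when $i$ listens to $j$. Paths follow these arcs. Write $\mathcal N_i=\{j:i\to j\}$, $\mathcal N_i^+=\mathcal N_i\cup\{i\}$, $d_i=|\mathcal N_i|$ and $y_+=\max\{y,0\}$.

Let $\ell(Q,R)$ be the largest number of vertex-disjoint paths from $Q$ to $R$, where a node of $Q\cap R$ counts as a path. For $i\notin R$, put
$$\kappa(i,R)=\ell(\mathcal N_i^+,R).$$
This is also the largest number of paths from $i$ to $R$ that pairwise share only $i$. It is nondecreasing in $R$, and $\kappa(i,\emptyset)=0$.

### A. Network System Model

Write $x=(x^1,\dots,x^n)^\top$ for the initial state. Node $i$ knows $w_i$ and $x^i$, and has a private random seed $\xi_i\in\mathbb R$.

**Assumption 1.** The $3n$ variables $w_i,x^i,\xi_i$ are independent, and each $x^i$ has a density. Almost surely (a.s.), $\mathcal G$ is strongly connected and $W$ has a positive diagonal.

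The nominal dynamics $x_{t+1}=Wx_t$ converge to $c\mathbf 1$, where $c=\pi^\top x$ and $\pi>0$ is the stationary distribution of $W$.

### B. Distributed Feedback and the Observer

A *distributed feedback* has the form
$$x^i_{t+1}=w_ix_t+u^i_t, \tag{1}$$
where $u_t^i$ is any Borel function of $t$, $w_i$, $\xi_i$ and the states of $\mathcal N_i^+$ up to time $t$.

More generally, a *protocol* is a sequence of real messages
$$M_t=\phi_t(w_i,x^i,\xi_i,M_1,\dots,M_{t-1}),\qquad i=i(t), \tag{2}$$
where the $\phi_t$ are Borel and the nodes speak in turn. The first $n$ messages are $x^1,\dots,x^n$. Listing the states of (1) gives a protocol, and (2) also allows auxiliary messages between any nodes.

The observer knows the protocol and the prior laws, and sees the whole *transcript* $(M_t)_{t\ge1}$. Let $\mathcal F_t$ be the σ-field generated by the first $t$ messages, and let $\mathcal F=\mathcal F_\infty$.

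A protocol is *exact* if $c$ is a.s. a function of the transcript. This holds whenever the observed states converge to $c\mathbf 1$ in probability. In particular, it covers locally generated noise that cancels over time.

### C. Problem of Interest

Let $\mu_i$ be the conditional law of $w_i$ given $\mathcal F$. Let $U_i$ be the direction space of the smallest affine subspace carrying $\mu_i$. Thus $U_ig=0$ if and only if $w\mapsto wg$ is $\mu_i$-a.s. constant. The *privacy level* of node $i$ is
$$s_i=\dim U_i .$$
If $s_i=0$, the observer recovers the neighbors and weights of node $i$ exactly. We ask what every exact protocol discloses, and which levels $(s_1,\dots,s_n)$ can be achieved.

## III. Analysis of the Unavoidable Disclosure

We start with the standard product property of public communication.

**Lemma 1.** For $t\le\infty$, the triples $(w_i,x^i,\xi_i)$ are conditionally independent given $\mathcal F_t$. A message changes only the conditional law of its sender's triple.

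*Proof.* Given $\mathcal F_{t-1}$, the message $M_t$ is a function of one triple. Conditioning a product measure on a function of one factor changes only that factor. Induction covers finite $t$, and martingale convergence covers $t=\infty$. ∎

### A. The Elimination Protocol

Let $h$ solve $(I-W)h=x-c\mathbf 1$. It is unique up to adding multiples of $\mathbf 1$. Node $i$ knows the linear form
$$L_i(g,\alpha,\beta)=g_i-w_ig-\alpha-\beta x^i,\qquad (g,\alpha,\beta)\in\mathbb R^n\times\mathbb R^2 .$$
For $S\subseteq\mathcal V$, put $\Lambda_S=\bigcap_{i\in S}\ker L_i$.

For $j\in\mathcal V$, let $m^j$ and $r^j$ be the unique vectors that vanish at $j$ and satisfy
$$[(I-W)m^j]_k=1,\qquad [(I-W)r^j]_k=x^k\qquad(k\ne j).$$
Neither depends on $(w_j,x^j)$. For $k\ne j$, the entry $m^j_k\ge1$ is the mean first-passage time from $k$ to $j$.

**Lemma 2.** Let $i\ne j$, and let $W'$ be an irreducible stochastic matrix obtained by adding $v$ to row $i$ of $W$. Primes denote quantities of $(W',x)$.

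(a) $c=(r^j_i+r^i_j)/(m^j_i+m^i_j)$.

(b) $c'-c=\pi'_i\,vh$.

(c) $m'^j=m^j+\gamma\,(m^j-m^i+m^i_j\mathbf 1)$ for a scalar $\gamma$. The conditions $\gamma=0$, $m'^j_i=m^j_i$ and $vm^j=0$ are equivalent.

(d) The vectors $(\mathbf 1,0,0)$, $(h,-c,1)$ and $(m^k,1,0)$ for $k\notin S$ form a basis of $\Lambda_S$.

*Proof.* (a) By uniqueness, $r^j-cm^j=h-h_j\mathbf 1$. Hence $r^j_i-cm^j_i=h_i-h_j$. Add the same identity with $i$ and $j$ exchanged.

(b) The vector $(I-W')h$ equals $x-c\mathbf 1$, except that $vh$ is subtracted from entry $i$. Multiply it by $\pi'^\top$.

(c) The difference $g=m'^j-m^j$ vanishes at $j$ and satisfies $(I-W)g=0$ outside $\{i,j\}$. Such a vector is determined by its entry $i$. The vector $m^j-m^i+m^i_j\mathbf 1$ has the same properties, and its entry $i$ is positive. Finally, $g=0$ exactly when $m^j$ satisfies equation $i$ for $W'$, which means $vm^j=0$.

(d) The first two vectors are independent and annihilated by every $L_l$. We have $L_l(m^k,1,0)=0$ for $l\ne k$. Since $\sum_l\pi_lL_l=-\alpha-\beta c$, it follows that $L_k(m^k,1,0)=-1/\pi_k$. So the forms $L_l$ are independent, the listed vectors are independent, and their number is $\dim\Lambda_S=n+2-|S|$. ∎

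For an order $\sigma=(\sigma_1,\dots,\sigma_n)$ of the nodes, put $S_k=\{\sigma_1,\dots,\sigma_k\}$. In the *elimination protocol*, after $x$ has been announced, node $\sigma_k$ announces
$$\Lambda_{S_k}=\Lambda_{S_{k-1}}\cap\ker L_{\sigma_k},\qquad k=1,\dots,n, \tag{3}$$
for instance through its orthogonal projector. This is Gaussian elimination without coordinates. It is exact, because $\Lambda_{\mathcal V}$ determines $c$ by Lemma 2(d).

**Remark 1.** By Lemma 2(b), all rows can be moved simultaneously in directions that annihilate $\mathbf 1$ and $h$ without changing $c$. The product property is therefore compatible with $s_i=d_i-1$ at every node. The obstruction below comes from the fact that messages are sent one after another.

### B. A Weighted Mean of Two Parties

**Lemma 3.** Two parties with independent private data exchange messages of the form (2). The first knows $(a,b)$ and the second knows $(a',b')$, where $a,a'>0$. Suppose that
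$$c=\frac{b+b'}{a+a'}$$
has no atoms and is a.s. a function of the transcript. Then a.s. the conditional law of $a$ or of $a'$ given $\mathcal F$ is a point mass.

*Proof.* Identify the inputs with the lines
$$A=\{(y,z):ay+z=b\},\qquad B=\{(y,z):a'y-z=b'\}.$$
They meet in one point $p=(c,z)$, where $z=b-ac=a'c-b'$. Given $\mathcal F$, these two expressions for $z$ are independent and equal, so they are constant. Thus $p$ is a function of the transcript.

Let $\nu_t,\nu'_t$ be the conditional laws of $A,B$ given $\mathcal F_t$. Let $E_t$ be the event that $p$ is an atom of its conditional law given $\mathcal F_t$, and put $E=\bigcup_tE_t$. These events belong to $\mathcal F$ up to null sets, and $\Pr(E_0)=0$.

*i) The claim holds on $E$.* It suffices to treat $E_t\setminus E_{t-1}$. By symmetry, suppose that the second party sends $M_t$, so that $\nu_t=\nu_{t-1}$.

Call a point *exceptional* if the restriction of $\nu_{t-1}$ to the lines through it is neither zero nor concentrated on one line. Such a point either lies on two atoms of $\nu_{t-1}$, or the lines through it have positive mass under the nonatomic part of $\nu_{t-1}$. Two points share only one line, so there are countably many exceptional points. They are determined by $\mathcal F_{t-1}$. Hence, outside $E_{t-1}$, the point $p$ is a.s. not exceptional.

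Given $\mathcal F_t$, if $p$ equals a nonexceptional atom, then $A$ is a.s. the only line through that point charged by $\nu_t$. So on $E_t\setminus E_{t-1}$ the line $A$ is a function of $(M_1,\dots,M_t,p)$, and hence of the transcript.

*ii) At late times, $(a,a')$ is nearly independent of $p$.* For $\varphi\in C_0((0,\infty)^2)$, put $Y_\varphi=\mathbb E[\varphi(a,a')\mid\mathcal F]$. Since $p$ is $\mathcal F$-measurable, we may replace $\varphi(a,a')$ by $Y_\varphi$ in a conditional covariance with $f(p)$. This gives
$$\sup_{|f|\le1}\big|\operatorname{Cov}(\varphi(a,a'),f(p)\mid\mathcal F_t)\big|\le\operatorname{Var}(Y_\varphi\mid\mathcal F_t)^{1/2}\longrightarrow0\quad\text{a.s.} \tag{4}$$
The inequality holds first for a countable dense subset of the unit ball of $C_0(\mathbb R^2)$, and then for all Borel $f$ by approximation. The limit follows from martingale convergence.

Martingale convergence also gives two further limits a.s. The conditional laws of $a,a'$ given $\mathcal F_t$ converge weakly to their conditional laws $\rho,\rho'$ given $\mathcal F$. Outside $E$,
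$$\Pr(E_t\mid\mathcal F_t)\le\Pr(E\mid\mathcal F_t)\longrightarrow0. \tag{5}$$
Fix a transcript outside $E$ for which these limits hold, with (4) valid for a countable dense set of $\varphi$.

Draw $A_1,A_2\sim\nu_t$ and $B_1,B_2\sim\nu'_t$ independently. Let $\mathbf a=(a_1,a'_1,a_2,a'_2)$ be their coefficients, and put $p_{kl}=A_k\cap B_l$. By (5), the vector $\Delta=p_{11}-p_{22}$ is nonzero with probability tending to one. Let $\theta$ be its direction in the real projective line, defined arbitrarily if $\Delta=0$.

The projective line is compact, so the law of $\theta$ converges along a subsequence to a probability measure $\lambda$. For continuous $\psi$, apply (4) to $(A_1,B_1)$ with $(A_2,B_2)$ fixed, and then with the roles exchanged. This gives
$$\mathbb E[\varphi_1(a_1,a_1')\,\varphi_2(a_2,a_2')\,\psi(\theta)]-\mathbb E\varphi_1\,\mathbb E\varphi_2\,\mathbb E\psi\longrightarrow0 .$$
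Hence, along the subsequence, the law of $(\mathbf a,\theta)$ converges weakly to
$$(\rho\otimes\rho')^{\otimes2}\otimes\lambda. \tag{6}$$

*iii) Exchanging two lines.* Let $P_{a,a'}$ be the projection onto the direction $(1,a')$ along the direction $(1,-a)$. Then $p_{12}-p_{22}=P_{a_1,a'_2}\Delta$ and $p_{11}-p_{21}=P_{a_2,a'_1}\Delta$. Therefore
$$p_{12}-p_{21}=T_{\mathbf a}\Delta,\qquad T_{\mathbf a}=P_{a_1,a'_2}+P_{a_2,a'_1}-I .$$
Exchanging $B_1$ and $B_2$ sends $(\mathbf a,\Delta)$ to $(\bar{\mathbf a},T_{\mathbf a}\Delta)$, where $\bar{\mathbf a}=(a_1,a_2',a_2,a_1')$. Every pair $(\mathbf a,\Delta)$ arises from four lines and the exchange is an involution, so $T_{\mathbf a}$ is invertible.

The exchange preserves the joint law of the four lines. The continuous map $(\mathbf a,\theta)\mapsto(\bar{\mathbf a},T_{\mathbf a}\theta)$ therefore preserves (6). It follows that $T_{\mathbf a}$ preserves $\lambda$ for almost every $\mathbf a$. By continuity, it does so for every $\mathbf a$ in the support of $(\rho\otimes\rho')^{\otimes2}$.

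Suppose that $\operatorname{supp}\rho'$ contains distinct points $a',a''$, and take any $a\in\operatorname{supp}\rho$. Then $\lambda$ is invariant under both $2P_{a,a'}-I$ and $2P_{a,a''}-I$. In the basis $(1,-a),(1,a')$, these maps are
$$\begin{pmatrix}-1&0\\0&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}-1&\eta\\0&1\end{pmatrix},\qquad\eta\ne0 .$$
Their product fixes the direction $(1,-a)$ and acts as a nonzero translation on the rest of the projective line. No nonzero finite measure on $\mathbb R$ is invariant under such a translation. So $\lambda$ is the point mass at the direction $(1,-a)$. This holds for every $a\in\operatorname{supp}\rho$, and hence $\rho$ is a point mass. ∎

### C. The Disclosure Theorem

**Theorem 1.** Under Assumption 1, every exact protocol admits an order $\sigma$, determined by the transcript, such that $(\Lambda_{S_1},\dots,\Lambda_{S_n})$ is a.s. a function of the transcript.

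*Proof.* Given $\mathcal F$, the vector $x$ is known and $W$ has law $\mu=\bigotimes_i\mu_i$. Replacing a row by an independent draw from $\mu_i$ preserves this law. Since $c$ is $\mu$-a.s. constant, Lemma 2(b) gives
$$U_i\mathbf 1=0,\qquad U_ih=0\qquad\text{a.s.} \tag{7}$$
Define an auxiliary digraph $D(W)$ on $\mathcal V$ by writing $i\rhd j$ when $i\ne j$ and $U_im^j\ne0$. We show that it is a.s. acyclic, and then read the order from it.

*i) There is no cycle of length two.* Fix $i\neq j$, and condition on the triples $Z$ of all other nodes. Their messages become functions of earlier messages, so the protocol has two parties. Node $i$ knows $(m^j_i,r^j_i)$ and node $j$ knows $(m^i_j,r^i_j)$. Given $Z$, the value $c$ has no atoms, because $x^i$ has a density and $\pi_i>0$.

By Lemmas 2(a) and 3, a.s. one of $m^j_i,m^i_j$ is constant given $(\mathcal F,Z)$. By Lemma 1, the conditional laws of $w_i,w_j$ given $(\mathcal F,Z)$ are still $\mu_i,\mu_j$. Lemma 2(c) now gives $U_im^j=0$ or $U_jm^i=0$.

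*ii) There is no longer cycle.* Fix a transcript for which (7) and part i) hold $\mu$-a.s. Suppose that a cycle
$$i_1\rhd i_2\rhd\dots\rhd i_k\rhd i_1$$
occurs with positive $\mu$-probability, and choose $k$ minimal. Then $k\ge3$. The cycle a.s. has no chord, since a chord creates a shorter cycle.

Redraw row $i_2$, obtaining $W'$, and let $v\in U_{i_2}$ be the change. Whenever the cycle occurs, $U_{i_2}m^{i_3}\ne0$, so $vm^{i_3}\ne0$ with positive conditional probability. In that case Lemma 2(c) gives
$$m'^{i_3}=(1+\gamma)m^{i_3}-\gamma m^{i_2}+\gamma m^{i_2}_{i_3}\mathbf 1,\qquad\gamma\ne0 .$$
The space $U_{i_1}$ annihilates $\mathbf 1$ and $m^{i_3}$, but not $m^{i_2}$. Hence $i_1\rhd i_3$ in $D(W')$.

For $l\ne2,3$, the absence of chords gives $vm^{i_l}=0$, and so $m'^{i_l}=m^{i_l}$. The arcs from $i_3$ around to $i_1$ therefore survive. Thus $D(W')$ has a cycle of length $k-1$ with positive probability. Since $W'$ has law $\mu$, this contradicts minimality.

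*iii) The order.* Choose an irreducible stochastic matrix $W^0$ whose rows lie in the affine hulls of the $\mu_i$, which satisfies (7), and for which $D(W^0)$ is acyclic. Almost every draw from $\mu$ has these properties. Order the nodes so that each arc of $D(W^0)$ goes from a later node to an earlier one.

For $i\in S_k$, the space $U_i$ annihilates the vectors $\mathbf 1$, $h$ and $m^j$, $j\notin S_k$, of $W^0$. By Lemma 2(d), it annihilates $g$ for every $(g,\alpha,\beta)\in\Lambda_{S_k}(W^0)$. For $\mu$-almost every $W$, we have $w_i-w_i^0\in U_i$ for all $i$. Hence $\Lambda_{S_k}(W^0)\subseteq\Lambda_{S_k}(W)$, and equality follows by dimension.

So for some order, the conditional law of $(\Lambda_{S_k})_k$ is a point mass. Taking the lexicographically first such order makes the choice measurable. ∎

The hyperplane $\Lambda_{S_1}$ determines $L_{\sigma_1}$, whose coefficient of $\alpha$ is $-1$. Thus at least one row is always disclosed completely.

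## IV. Achievable Privacy and Distributed Design

For $S\subseteq\mathcal V$ and a subspace $F\subseteq\mathbb R^S$, define
$$H_S(F)=\{g\in\mathbb R^n:[(I-W)g]_S\in F\}.$$
The following lemma is proved in the Appendix.

**Lemma 4.** Fix a strongly connected graph, a set $S\subsetneq\mathcal V$ and a set $Q\subseteq\mathcal V$. Put $\ell=\ell(Q,\mathcal V\setminus S)$. For almost all weights and almost all $f\in\mathbb R^S$,
$$\dim H_S(\operatorname{span}\{f\})|_Q=\min\{|Q|,\ell+1\},$$
$$\dim H_S(\operatorname{span}\{\mathbf 1,f\})|_Q=\min\{|Q|,\ell+2\}.$$

### A. Secret Weights on a Public Graph

**Assumption 2.** The graph $\mathcal G$ is fixed. Each $w_i$ has a density on the $d_i$-dimensional simplex of probability vectors with support $\mathcal N_i^+$.

**Theorem 2.** Under Assumptions 1 and 2, every exact protocol a.s. has an order $\sigma$ such that
$$s_{\sigma_k}\le\big(d_{\sigma_k}-1-\kappa(\sigma_k,\mathcal V\setminus S_k)\big)_+,\qquad k=1,\dots,n. \tag{8}$$
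Conversely, for each fixed order, a distributed feedback (1) reaches $c\mathbf 1$ in finite time and a.s. attains equality for all $k$. Under this feedback, each $\mu_i$ has a density on an affine space of dimension $s_i$.

*Proof.* Fix an order and write $i=\sigma_k$. Let $H=H_{S_k}(\operatorname{span}\{\mathbf 1,x_{S_k}\})$, which is the projection of $\Lambda_{S_k}$ onto the $g$-coordinates. Put
$$V_i=\{v\in\mathbb R^{\mathcal N_i^+}:vH=0\}.$$
For $k<n$, Lemma 4 with $Q=\mathcal N_i^+$ shows that $\dim V_i$ a.s. equals the right side of (8). For $k=n$, we have $H=\operatorname{span}\{\mathbf 1,h\}$. The map $x\mapsto h$ is onto modulo constants, so $h$ is a.s. nonconstant on $\mathcal N_i^+$. Then $\dim V_i=d_i-1$, as required. There are finitely many orders, so these identities hold a.s. for all of them at once.

Take the order of Theorem 1. For each $(g,\alpha,\beta)\in\Lambda_{S_k}$, the observer knows $w_ig=g_i-\alpha-\beta x^i$. Hence $U_i\subseteq V_i$, which proves (8).

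For the converse, run (3). The input $u^i_t$ lets a node set its state to any number that it knows. The initial states and announcements can therefore be relayed over $\mathcal G$ on a fixed schedule, after which all nodes adopt the state $c$. Relayed values give the observer no further information.

By Lemma 1, $\mu_i$ is the prior law of $w_i$ conditioned on its own announcement, with $x$ and $\Lambda_{S_{k-1}}$ fixed. That announcement is equivalent to the line spanned by $\Phi(w_i)$, where
$$\Phi(w)=\big[(w\mathbf 1)(g_i-\alpha-\beta x^i)-wg\big]\Big|_{\Lambda_{S_{k-1}}}.$$
The map $\Phi$ is linear in $w$. It is nonzero on the open simplex, because the forms $L_l$ are independent. It therefore induces a submersion from that simplex into the projective space of its image. The fiber through $w_i$ is the intersection of $w_i+V_i$ with the simplex. By the coarea formula, the prior density induces densities on almost all fibers. Hence $U_i=V_i$ a.s. ∎

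In words, a node loses one dimension to the consensus value, and one more for each disjoint path to the nodes that come after it.

**Corollary 1.** Under Assumptions 1 and 2, let $\delta_1,\dots,\delta_n$ be nonnegative integers. The following are equivalent.

1. Some exact protocol has $s_i\ge\delta_i$ for all $i$ with positive probability.
2. Some finite-time exact distributed feedback has $s_i\ge\delta_i$ for all $i$ a.s.
3. Every nonempty $R\subseteq\mathcal V$ contains a node $i$ with $\delta_i\le(d_i-1-\kappa(i,R\setminus\{i\}))_+$.

Feasibility can be decided, and an order found, with $O(n^2)$ maximum-flow computations.

*Proof.* Under 1, some order satisfies (8) with $\delta$ in place of $s$. The first node of $R$ in this order satisfies 3, by monotonicity of $\kappa$.

Under 3, start from $R=\mathcal V$ and repeatedly remove a node satisfying the inequality. Theorem 2, applied to the order of removal, gives 2, which implies 1. If the removal procedure stops early, the remaining set violates 3. Each test of a node is one maximum-flow computation. ∎

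### B. Secret Links

The distributed design of [1] aims to conceal which links exist. To study this goal, we let the graph itself be random.

**Assumption 3.** Each $\mathcal N_i$ is a random set of at most $d$ nodes, where $d\le n-2$. Given $\mathcal N_i$, the row $w_i$ has a density on the corresponding simplex.

For $q\le n$, call $\mathcal G$ *$(d,q)$-linked* if $\ell(Q,R)\ge d+1$ whenever $|Q|=d+2$ and $|R|=q$.

**Theorem 3.** Under Assumptions 1 and 3, consider any exact protocol. Almost surely on the event that $\mathcal G$ is $(d,q)$-linked, the observer recovers the neighbor sets and weights of all but at most $q-1$ nodes.

*Proof.* Condition on a $(d,q)$-linked graph. Fix $S$ with $|\mathcal V\setminus S|\ge q$, a node $i\notin S$, and a set $\mathcal N'\not\ni i$ of at most $d$ nodes. We claim that a.s. every stochastic row $w'$ supported in $\mathcal N'\cup\{i\}$, whose form $L'_i$ vanishes on $\Lambda_{S\cup\{i\}}$, equals $w_i$.

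Such a form satisfies $L'_i=\gamma L_i$ on $\Lambda_S$ for some scalar $\gamma$. Put
$$f=(x-x^i\mathbf 1)_S,\qquad H'=\{g\in H_S(\operatorname{span}\{f\}):g_i=0\}.$$
Each $g\in H'$ extends to a vector $(g,-\beta x^i,\beta)\in\Lambda_S$. Evaluating the two forms there gives
$$(w'-\gamma w_i)H'=0. \tag{9}$$
Every set $Q$ of at most $d+2$ nodes has $\ell(Q,\mathcal V\setminus S)\ge|Q|-1$, as one sees by enlarging it to size $d+2$. By Lemma 4, the coordinate functionals of any $d+1$ nodes other than $i$ are a.s. independent on $H'$.

Suppose that $\gamma\ne0$ and $\mathcal N_i\not\subseteq\mathcal N'$. By (9), the restriction of $w_i$ to $H'$ lies in the span of the coordinates in $\mathcal N'$. A coordinate in $\mathcal N_i\setminus\mathcal N'$ lies outside this span, so this is a nontrivial linear condition on the off-diagonal entries of $w_i$. The space $H'$ depends only on $x$ and the rows in $S$. Hence this case has probability zero.

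Otherwise, the off-diagonal part of $w'-\gamma w_i$ is supported in $\mathcal N'$, and it vanishes by (9). Both rows sum to one, so
$$L_i'-\gamma L_i=(\gamma-1)(\alpha+\beta x^i).$$
Evaluating at $(m^i,1,0)\in\Lambda_S$ gives $\gamma=1$. Hence $w'=w_i$, proving the claim.

The claim holds a.s. for all of the finitely many choices above. Apply it to $i=\sigma_k$ and $S=S_{k-1}$ for $k\le n-q+1$, with $\sigma$ from Theorem 1. For $\mu_i$-almost every row $w'$, the form $L_i'$ vanishes on $\Lambda_{S_k}$ and $w'$ has at most $d$ neighbors. So $\mu_i$ is the point mass at $w_i$. ∎

## V. Examples and Comparisons

Assumption 1 is in force throughout. The examples with a public graph also use Assumption 2.

*Sparse, well-connected networks.* Suppose that all $d_i\le d$ and that $\mathcal G$ is strongly $(d-1)$-connected. Menger's theorem gives $\kappa(i,R)\ge\min\{d-1,|R|\}$. By (8), at most $d-1$ rows escape recovery, and
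$$\sum_is_i\le\binom d2$$
regardless of $n$. On a two-dimensional torus with both sides at least three, $d=4$. The best levels are $3,2,1$ at three nodes and zero elsewhere.

*Complete graphs and trees.* On the complete graph, elimination gives $s_{\sigma_k}=(k-2)_+$. The optimum is thus $\binom{n-1}2$ secret parameters out of $n(n-1)$. On a bidirectional tree, eliminating leaves first gives $\kappa=1$ at every step but the last. Every node then keeps at least $(d_i-2)_+$ dimensions.

*Comparison with a central designer.* Fix a Laplacian $L_0$ with positive weights on $\mathcal G$ and zero row and column sums. A designer who learns $W$ privately can install
$$\tilde W=I-\varepsilon\operatorname{diag}(\pi)^{-1}L_0,$$
with $\varepsilon>0$ small and depending only on $\pi$. This is a static feedback of the kind used in [1], and it preserves $\pi$. The trajectory depends on $W$ only through $\pi$.

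The matrices with a given $\pi$ correspond to an open set of circulations $(\pi_iW_{ij})$ on $\mathcal G$, of dimension $|\mathcal E|-n+1$. On the torus, the central designer thus hides $3n+1$ parameters, against 6 for the best distributed protocol.

*Random secret links.* Fix $d\ge3$. Let node $i$ listen to $i+1$ modulo $n$ and to a uniformly random set of $d-1$ other nodes, independently for each $i$. Let the weights satisfy Assumption 3.

**Corollary 2.** In this network, with probability $1-O(1/n)$, any given exact protocol discloses the neighbors and weights of all but at most $5\ln n$ nodes. The implied constant depends only on $d$.

*Proof.* Put $q=\lceil5\ln n\rceil$. If $\mathcal G$ is not $(d,q)$-linked, some set $X$ of at most $d$ nodes meets all paths from a $(d+2)$-set $Q$ to a $q$-set. Let $A$ be the set reachable from $Q\setminus X$ while avoiding $X$. Its size $a$ satisfies $2\le a\le n-q$, and every arc leaving $A$ ends in $X$.

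The ring arcs force $A$ to be a union of intervals, each followed by a node of $X$. For each $a$, there are at most $n^d(a+1)^d$ such pairs $(A,X)$. The failure probability is therefore at most
$$\sum_{a=2}^{n-q}n^d(a+1)^d\Big(\frac{a+d}{n}\Big)^{(d-1)a}.$$
The terms with $a\le8$ total $O(n^{2-d})$. For the others, $((a+d)/n)^a\le n^{-4}$ when $n$ is large. Indeed, this quantity is at most $(2/\sqrt n)^9$ for $9\le a\le\sqrt n$, and at most $e^{-a(n-a-d)/n}$ for $\sqrt n\le a\le n-q$. These terms total at most $n^{5-2d}\le1/n$. Theorem 3 completes the proof. ∎

## VI. Conclusions

With independent private data and full observation, every exact distributed protocol discloses what Gaussian elimination discloses in some order. For a public graph and weights with densities, disjoint paths determine the achievable privacy levels, and a finite-time feedback attains them. On bounded-degree, well-connected networks, only a bounded number of rows can be protected. Against an informed observer, protecting more requires giving up exactness, as the distributed design of [1] does, or a resource such as secure links or a central designer.

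The results concern identifiability from the complete, noiseless transcript, and do not provide an efficient reconstruction algorithm. The corresponding limits under partial observation remain open.

## Appendix: Proof of Lemma 4

Put $R=\mathcal V\setminus S$ and $H_0=H_S(\{0\})$. The matrix $I-W_{SS}$ is invertible. So $H_S(F)$ is spanned by $H_0$ and, for each generator $\varphi$ of $F$, the solution of $[(I-W)g]_S=\varphi$ that vanishes on $R$.

By Menger's theorem, a set $X$ of $\ell$ nodes meets every path from $Q$ to $R$. The Markov chain $W$ started in $Q$ therefore reaches $X$ no later than $R$. By optional stopping, a vector in $H_0$ that vanishes on $X$ also vanishes on $Q$. Hence $\dim H_0|_Q\le\ell$, which gives both upper bounds.

Each dimension in the lemma is the rank of a matrix that is rational in $f$ and in the off-diagonal weights of the rows in $S$. For the lower bounds, it suffices to attain that rank at one parameter value with $I-W_{SS}$ invertible. Zero weights are allowed there.

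Take $\ell$ disjoint paths from $Q$ to $R$, each meeting $R$ only at its end. By strong connectivity, they extend to a spanning forest rooted in $R$, in which each $i\in S$ has one outgoing arc $i\to\operatorname{par}(i)$. Give this arc weight $1/t_i$ with $t_i>1$, and put the remaining weight on the diagonal. The equations on $S$ become
$$g_i=g_{\operatorname{par}(i)}+t_i\varphi_i .$$

Now $H_0$ consists of the vectors that are constant on each tree, so $\dim H_0|_Q=\ell$. The solutions vanishing on $R$ for $\varphi=\mathbf 1$ and $\varphi=f$ are the sums of $t_i$ and of $t_if_i$ along the paths to the roots. As $(t,f)$ varies, this pair fills a nonempty open subset of $\mathbb R^S\times\mathbb R^S$.

Since $H_0+\mathbb R^S=\mathbb R^n$, each generic added vector raises the dimension of the restriction to $Q$ by one, until it reaches $|Q|$. This gives both lower bounds. ∎

## References

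[1] Y. Li, J. He, J. M. Hendrickx, and D. V. Dimarogonas, "Preserving topology privacy of network systems by feedback: Conditions and distributed design," arXiv:2605.15743, 2026.

[2] Y. Li, J. He, and D. V. Dimarogonas, "Resistant topology inference in consensus networks: A feedback-based design," in *Proc. IEEE CDC*, 2025.

[3] Y. Mo and R. M. Murray, "Privacy preserving average consensus," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] Y. Li, Z. Wang, J. He, C. Chen, and X. Guan, "Preserving topology of network systems: Metric, analysis, and optimal design," *IEEE Trans. Autom. Control*, vol. 70, 2025.

[5] Y. Liu, J. Wu, I. Manchester, and G. Shi, "Dynamical privacy in distributed computing, Part I: Privacy loss and PPSC mechanism," arXiv:1902.06966, 2019.

[6] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design," *Automatica*, vol. 81, 2017.

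[7] M. Gragera Garcés and L. Pira, "Quantum ring all-reduce: Communication and privacy advantages for distributed learning," arXiv:2606.20344, 2026.

[8] W. Yu, J. S. Gundersen, R. Heusdens, and Q. Li, "When is distributed nonlinear aggregation private? Optimality and information-theoretical bounds," arXiv:2601.13001, 2026.

[9] E. Kushilevitz, "Privacy and communication complexity," *SIAM J. Discrete Math.*, vol. 5, 1992.

[10] H. Tyagi, P. Narayan, and P. Gupta, "When is a function securely computable?" *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[11] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, vol. 27, 1980.

[12] Z.-Q. Luo and J. N. Tsitsiklis, "On the communication complexity of distributed algebraic computation," *J. ACM*, vol. 40, 1993.

[13] W. K. Grassmann, M. I. Taksar, and D. P. Heyman, "Regenerative analysis and steady state distributions for Markov chains," *Oper. Res.*, vol. 33, 1985.

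[14] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, 1963.

[15] J. W. van der Woude, "A graph-theoretic characterization for the rank of the transfer matrix of a structured system," *Math. Control Signals Systems*, vol. 4, 1991.

[16] J. M. Hendrickx, M. Gevers, and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[17] Z. Dvořák, "Constant-factor approximation of the domination number in sparse graphs," *European J. Combin.*, vol. 34, 2013.
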